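# Deferred Retraining: Optimal Private Incremental ERM for Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Private incremental empirical risk minimization (ERM) asks for a differentially private sequence of models, one per arriving record, each of which nearly minimizes the cumulative loss so far. For $T$ records in dimension $d$, Kasiviswanathan, Nissim and Jin (2017) obtained error $\tilde O(\sqrt d)$ for least squares and for strongly convex losses, and $\tilde O((dT)^{1/3})$ for general convex losses. This leaves open the exp-concave losses, which lie in between.

We show that the answer depends on where the curvature comes from. For strongly convex losses of linear predictions, which include logistic regression, the minimax error is $\tilde\Theta((d^3T)^{1/5})$ over long horizons, provided $d\gtrsim\log T$. Under pure privacy it is $\tilde\Theta(dT^{1/3})$. Both rates are attained by DeferERM, which carries the deferred-projection idea of LightONS (Wang, Zhao and Zhou, 2026) over to retraining. For arbitrary exp-concave losses, we prove that $(dT)^{1/3}$ cannot be improved by more than a factor $T^{o(1)}$. Finally, for logistic regression we obtain error polylogarithmic in $T$ when running time is unrestricted.

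## 1 Introduction

A model trained on a growing collection of personal records must be republished as records arrive, and every publication consumes privacy. Private incremental ERM (Kasiviswanathan et al., 2017) formalizes this tension. After each record, the learner releases a model whose cumulative loss should be within an additive error $E$ of the optimum. The whole sequence of releases must be differentially private.

Two families of losses are known to be easy. Least squares has additive sufficient statistics, which can be maintained privately. Strongly convex losses have minimizers that become less sensitive as data accumulate. For other convex losses, the general-purpose method is to retrain periodically. This takes about $T/E$ retrainings and gives error of order $T^{1/3}$.

Exp-concavity is the natural common generalization of the two easy families. In regret minimization, it suffices for a logarithmic dependence on $T$ (Hazan et al., 2007). We ask what it gives for private incremental ERM.

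Our starting point is LightONS (Wang et al., 2026). That algorithm postpones an expensive projection until its iterate has crossed a buffer around the domain. A fast crossing uses up a large share of an elliptical potential, and a slow crossing uses up time. Hence only $O(\sqrt T)$ crossings occur. We apply this principle to a different expense, the privacy spent on retraining, with a buffer between two sublevel sets of the empirical loss.

**Related work.** Three lines of research are relevant.

*(i) Private learning on growing data.* Kasiviswanathan et al. (2017) is the closest work, and we recall its bounds in Section 2.2. Cummings et al. (2018) and Watson et al. (2022) also study scheduled recomputation. Li et al. (2026) and Gogate et al. (2026) study continual release with a multiplicative approximation, whereas our error is purely additive.

*(ii) Lazy private updates.* Recomputing only when a noisy test fails is a standard technique (Dwork et al., 2010; Hardt and Rothblum, 2010). Its value depends on a bound on the number of failures, which is what we supply for ERM. The class of losses in our upper bound resembles the one that Simchowitz (2020) uses in online control.

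*(iii) Lower bounds.* Jain et al. (2023) prove $T^{1/3}$ lower bounds for continual selection by embedding many batch problems in one stream. We use their embedding idea with the fingerprinting method (Bun et al., 2014; Dwork et al., 2015) and group privacy. The new difficulty is that the records that steer the minimizer also add curvature, which resists further steering.

**Table 1.** Error for constant privacy and curvature parameters, with $\log T\lesssim d\le T^{1/3}$. Logarithmic factors are omitted.

| Losses | Privacy | Periodic retraining | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Curved linear models | approximate | $(dT)^{1/3}$ | $(d^3T)^{1/5}$ | $(d^3T)^{1/5}$ |
| Curved linear models | pure | $(dT)^{1/2}$ | $dT^{1/3}$ | $dT^{1/3}$ |
| All exp-concave | approximate | $(dT)^{1/3}$ | $(dT)^{1/3}$ | $(dT)^{1/3}T^{-o(1)}$ |
| All exp-concave | pure | $(dT)^{1/2}$ | $(dT)^{1/2}$ | $(dT)^{1/2}T^{-o(1)}$ |
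| Logistic regression | approximate | $(dT)^{1/3}$ | $d^{5/2}$ (exponential time) | – |

**Contributions.**

- **An optimal algorithm for curved linear models.** DeferERM lowers the exponent of $T$ from $1/3$ to $1/5$ in polynomial time. A lower bound matches it, up to logarithms, in the horizon, dimension, privacy and curvature parameters. We also determine the rate under pure privacy.
- **A barrier for general exp-concave losses.** We construct exp-concave streams that repeatedly hide their accumulated curvature. On these streams, no algorithm gains a polynomial factor over periodic retraining.
- **Further consequences.** We determine how often a model must be retrained even without privacy. We also remove the polynomial dependence on $T$ for logistic regression.

**Outline.** Section 2 gives the setting, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 contains two applications, and Section 6 concludes. Proofs are in the appendices.

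## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\mathcal B(R)$ for the centered ball of radius $R$. The Laplace distribution of scale $s$ is $\mathrm{Lap}(s)$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $d$, $1/\delta$ and $1/\beta$, where $\beta$ is a failure probability.

### 2.1 Problem Setting

Each record is a loss function on a public domain $\mathcal X$. At round $t\le T$, the learner receives $f_t$ and then releases $x_t\in\mathcal X$. Define
$$F_t=\sum_{s\le t}f_s,\qquad \Delta_t(x)=F_t(x)-\min_{\mathcal X}F_t .$$
The *error* of the learner is $\max_{t\le T}\Delta_t(x_t)$.

Two streams are neighbors if they differ in one record. The learner is $(\varepsilon,\delta)$-differentially private (DP) if, for any two neighbors, the laws $P,P'$ of $(x_1,\dots,x_T)$ satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. Throughout, $0<\varepsilon\le1$ and $\delta\le1/e$. To treat both notions of privacy together, we set
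$$p=\tfrac12\ \text{ if }\delta>0,\qquad p=1\ \text{ if }\delta=0 .$$

**Assumption 1 (bounded domain).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $1$.

**Assumption 2 (Lipschitz losses).** Every $f_t$ is convex and $1$-Lipschitz on $\mathcal X$.

**Assumption 3 (curved linear model).** Every loss has the form $f_t(x)=\phi_t(Y_tx)$. Here $Y_t$ is a matrix of operator norm at most $1$, and $\phi_t$ is $1$-Lipschitz and $\gamma$-strongly convex on $Y_t\mathcal X$, for some $\gamma\in(0,1]$.

A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. A $1$-Lipschitz, $\gamma$-strongly convex function is $\gamma$-exp-concave, so Assumption 3 implies $\gamma$-exp-concavity. After rescaling, the assumption covers least squares and binary or multiclass logistic regression on bounded domains. With $Y_t=I$, it covers all Lipschitz strongly convex losses. It places no conditioning requirement on the features.

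Our results are stated in terms of two rates:
$$R^{\rm cvx}=\min\Big\{T,\ \Big(\frac{dT}{\varepsilon^{1/p}}\Big)^{\frac p{p+1}}\Big\},\qquad 
R^{\rm lin}=\min\Big\{R^{\rm cvx},\ \Big(\frac{d^3T}{\gamma\,\varepsilon^{2/p}}\Big)^{\frac p{p+2}}\Big\}.$$

### 2.2 Important Progress

**Private incremental ERM.** For $\delta>0$, Kasiviswanathan et al. (2017) achieve error $\tilde O(R^{\rm cvx})$ under Assumptions 1–2. They achieve $\tilde O(\sqrt d/\varepsilon)$ when all losses are least-squares losses, and also when all losses are $1$-strongly convex.

**Deferred projection.** Lemma 2 of Wang et al. (2026) bounds how often the iterates of Online Newton Step cross a fixed buffer. Its proof applies Cauchy–Schwarz within each crossing and then sums a matrix potential over all crossings. Those iterates depend on a past loss only through one stored gradient. An empirical minimizer depends on the entire loss, so it needs a separate argument. Theorem 3 will show that this difference is real.

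## 3 Our Algorithm: DeferERM

We first count retrainings without privacy, and then make the decision to retrain private.

### 3.1 Amortizing Deferred Retraining

Fix $E>0$. The core rule keeps the current model $x$ as long as $\Delta_t(x)<2E$. When this fails, it retrains to a model with $\Delta_t(x)\le E$. Between consecutive retrainings, the model therefore crosses the buffer between levels $E$ and $2E$. The following lemma counts such crossings. It is proved in Appendix B.1.

**Lemma 1.** Let $(\sigma_i,\tau_i]$, $i=1,\dots,N$, be disjoint intervals of rounds. Suppose that for each $i$ some point $x$ satisfies $\Delta_{\sigma_i}(x)\le E$ and $\Delta_{\tau_i}(x)\ge2E$. Under Assumptions 1–2, $N\le T/E$. If Assumption 3 also holds, then
$$N\le\sqrt{\frac{5\,dT\log(1+\gamma T/E)}{\gamma E}} .$$

The improvement requires a schedule that reacts to the data. A fixed schedule with a pause of $n$ rounds can be given zero losses until the pause and $n$ identical informative records during it. This causes error $\Omega(n)$.

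### 3.2 The Non-Private-to-Private Conversion

Let $\ell=\log(8T/\beta)$. Retraining uses the following batch routine, essentially that of Bassily et al. (2014). Appendix A defines zero-concentrated privacy (zCDP) and proves the lemma.

**Lemma 2.** Under Assumptions 1–2, for every $\varepsilon_0\le1$ there is a routine $\mathrm{Train}(F_t,\varepsilon_0)$ whose output satisfies $\Delta_t(x)\le8(d^p+\ell)/\varepsilon_0$ with probability at least $1-2e^{-\ell}$. It is $\varepsilon_0$-DP if $p=1$, and $(\varepsilon_0^2/2)$-zCDP if $p=1/2$.

The algorithm runs in phases with shrinking privacy budgets and widening buffers. With $H=1+\log(T+1)$, set
$$\varepsilon_k=\begin{cases}\varepsilon\big/\big(3\sqrt{Hk\log(1/\delta)}\big),&p=1/2,\\[2pt] \varepsilon/(2Hk),&p=1,\end{cases}\qquad E_k=\frac{19(d^p+\ell)}{\varepsilon_k}.$$

> **Algorithm 1: DeferERM**
>
> Initialize $k=1$, a fixed point $x\in\mathcal X$, and $\nu\sim\mathrm{Lap}(6/\varepsilon_1)$. For $t=1,\dots,T$:
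>
> 1. Receive $f_t$. Compute, deterministically, a number $\hat\Delta_t\in[\Delta_t(x)-1,\ \Delta_t(x)]$.
> 2. Draw $\nu_t\sim\mathrm{Lap}(12/\varepsilon_k)$.
> 3. If $\hat\Delta_t+\nu_t\ge5E_k+\nu$, then increase $k$ by one, set $x=\mathrm{Train}(F_t,\varepsilon_k)$, and redraw $\nu\sim\mathrm{Lap}(6/\varepsilon_k)$.
> 4. Release $x_t=x$.

**Theorem 1.** Under Assumptions 1–2, DeferERM is $(\varepsilon,\delta)$-DP and has error $\tilde O(R^{\rm cvx})$ with probability at least $1-\beta$. If Assumption 3 also holds, the error is $\tilde O(R^{\rm lin})$. In particular, it is at most
$$\tilde O\Big(\Big(\frac{d^3T}{\gamma\varepsilon^4}\Big)^{1/5}\Big)\ \text{ if }\delta>0,\qquad \tilde O\Big(d\Big(\frac{T}{\gamma\varepsilon^2}\Big)^{1/3}\Big)\ \text{ if }\delta=0 .$$
For $\delta>0$, the algorithm runs in polynomial time, given loss values, subgradients of norm at most $1$, and Euclidean projections onto $\mathcal X$.

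The proof is in Appendix B.2.

**Remark 1.** DeferERM uses neither $\gamma$ nor the matrices $Y_t$, and its privacy does not depend on Assumption 3.

**Remark 2.** The exponent $1/5$ comes from two relations. Privately retraining $N$ times costs error $E\approx\sqrt{dN}/\varepsilon$, while Lemma 1 gives $N\approx\sqrt{dT/(\gamma E)}$.

## 4 Answering the Open Problem

### 4.1 Statement of the Open Problem

The bounds in Section 2.2 leave a gap between a polylogarithmic and a cube-root dependence on $T$. We phrase this gap as two questions.

> **Open problem.**
>
> (a) What is the minimax error of private incremental ERM for curved linear models?
>
> (b) Does exp-concavity alone permit a smaller exponent of $T$ than convexity does?

### 4.2 Answering the Open Problem with DeferERM

In both theorems below, $T$ exceeds an absolute constant, $d\ge C\log T$ for an absolute constant $C$, and $\delta\le1/(24T)$. They apply to every $(\varepsilon,\delta)$-DP learner, whatever its running time. A learner *achieves error $E$* on a class if, on each stream from the class, its error is at most $E$ with probability at least $23/24$. The proofs are in Appendix C.

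**Theorem 2.** For every $\gamma\in(0,1]$, there is a domain satisfying Assumption 1 on which achieving error $E$ under Assumptions 2–3 requires $E=\Omega(R^{\rm lin})$.

With Theorem 1, this answers part (a): the minimax error is $\tilde\Theta(R^{\rm lin})$. The hard streams contain only strongly convex losses and least-squares losses. Each family alone admits error $\tilde O(\sqrt d/\varepsilon)$, yet their mixture forces polynomial growth in $T$.

**Theorem 3.** There is a domain satisfying Assumption 1 on which achieving error $E$ for all $1$-Lipschitz, $1$-exp-concave losses requires
$$E\ge R^{\rm cvx}\cdot\exp\big(-O(\sqrt{\log T}\,\log\log T)\big).$$

This answers part (b) in the negative.

### 4.3 Discussions on Curvature

Under Assumption 3, a record contributes the curvature $\gamma Y_t^\top Y_t$ at every point of the domain. A general exp-concave loss is only guaranteed to be curved along its gradient at the current point. It may be curved in one coordinate when it arrives and constant in that coordinate at a later minimizer.

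The proof of Theorem 3 exploits this with a binary counter stored in $O(\log T)$ coordinates. Advancing the counter makes earlier losses constant in the coordinates they once constrained. The records that advance the counter add curvature of their own, which a second counter hides, and so on.

## 5 Applications to Related Problems

### 5.1 The Number of Retrainings

Replacing a deployed model can be costly even without privacy. Our bounds show that the core rule of Section 3.1 is nearly optimal for this cost, even against a learner that knows the stream in advance.

**Corollary 1.** Let $1\le E\le T$, $d\ge C\log T$, and $N^\star=\min\{T/E,\sqrt{dT/(\gamma E)}\}$.

1. Under Assumptions 1–3, error $E$ can be maintained with $O(N^\star\sqrt{\log(1+T)})$ retrainings.
2. On some least-squares stream, every sequence with error at most $E$ contains $\Omega(N^\star)$ distinct models.
3. On some $1$-Lipschitz, $1$-exp-concave stream, every such sequence contains at least $(T/E)\,T^{-o(1)}$ distinct models.

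### 5.2 Logistic Regression

The hard records in Theorem 2 take polynomially many bits to describe. The next theorem shows that this is necessary. It combines dyadic aggregation with private multiplicative weights, applied separately to records of similar leverage.

**Theorem 4.** Let $\delta>0$. Suppose Assumptions 1–3 hold and all losses belong to a known finite class $\mathcal F$ with $|\mathcal F|\ge2$. There is an $(\varepsilon,\delta)$-DP learner whose error, with probability at least $1-\beta$, is
$$\tilde O\Big(\frac{d^2\sqrt{\log|\mathcal F|}}{\gamma\varepsilon}\Big).$$

Consider logistic regression on a ball of fixed radius. Round each feature vector to a $1/T$-net of the unit ball. This changes every $\Delta_t$ by $O(1)$ and gives $\log|\mathcal F|=O(d\log T)$. Thus private incremental logistic regression admits error $\tilde O(d^{5/2}/\varepsilon)$. This learner takes time exponential in $d$, so our polynomial-time guarantee remains that of Theorem 1.

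Both results of this section are proved in Appendix D.

## 6 Conclusion

Deferring retraining until the model crosses a buffer gives the minimax error of private incremental ERM for curved linear models, up to logarithms. The optimal exponent of $T$ is $1/5$ under approximate privacy and $1/3$ under pure privacy. For general exp-concave losses, the exponents are $1/3$ and $1/2$.

Two questions remain. Our lower bounds need $d\gtrsim\log T$, so they do not determine the rates in a fixed dimension. We also do not know whether the polylogarithmic error for logistic regression can be attained in polynomial time.

## References

- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
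- R. Cummings, S. Krehbiel, K. Lai, U. Tantipongpipat. Differential privacy for growing databases. NeurIPS, 2018.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- N. Gogate, K. Tomashevsky, S. Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229, 2026.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML, 2023.
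- S. Kasiviswanathan, K. Nissim, H. Jin. Private incremental regression. PODS, 2017. arXiv:1701.01093.
- B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. COLT, 2026. arXiv:2512.23190.
- L. Watson et al. Continual and sliding window release for private empirical risk minimization. arXiv:2203.03594, 2022.

## Appendix A. Technical Lemmas

### A.1 Privacy Tools

A mechanism is $\rho$-zCDP if its output laws on neighbors have Rényi divergence of order $\lambda$ at most $\rho\lambda$, for all $\lambda>1$. We use the following published facts.

**(P1)** (Dwork and Roth, 2014, Chapter 3.) DP parameters add under adaptive composition. For queries of sensitivity $s$, add $\mathrm{Lap}(2s/\varepsilon_0)$ to a threshold and independent $\mathrm{Lap}(4s/\varepsilon_0)$ to each query. Then the index of the first query to reach the threshold is $\varepsilon_0$-DP. For a score $u$ of sensitivity $s$, a sample from the density proportional to $e^{-\varepsilon_0u/(2s)}$ is $\varepsilon_0$-DP.

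**(P2)** (Bun and Steinke, 2016.) zCDP parameters add under adaptive composition, and $\varepsilon_0$-DP implies $(\varepsilon_0^2/2)$-zCDP. Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**(P3)** (Hardt and Rothblum, 2010; Dwork and Roth, 2014, Section 4.2.) Let $\mathcal Q$ be a finite family of functions from a finite set $\mathcal U$ to $[-1,1]$, and let $\delta>0$. Some $(\varepsilon,\delta)$-DP mechanism, given a multiset of $n$ elements of $\mathcal U$, estimates the sum of every query over the multiset to within $\sqrt{\kappa n}$, with probability at least $1-\beta$. Here
$$\kappa=O\big(\varepsilon^{-1}\sqrt{\log|\mathcal U|}\,\log(1/\delta)\log(2n|\mathcal Q|/\beta)\big).$$

### A.2 Sensitivity and Quadratic Growth

We have $\Delta_t(x)=\max_y\sum_{s\le t}(f_s(x)-f_s(y))$, and every summand lies in $[-1,1]$. Hence $\Delta_t(x)\le T$, and $\Delta_t(x)$ has sensitivity at most $2$.

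Under Assumption 3, let $M_t=\sum_{s\le t}Y_s^\top Y_s$, and let $x_t^\star$ minimize $F_t$. For $\theta\in(0,1)$, strong convexity of the $\phi_s$ gives
$$0\le\Delta_t\big(x_t^\star+\theta(x-x_t^\star)\big)\le\theta\Delta_t(x)-\tfrac\gamma2\theta(1-\theta)\|x-x_t^\star\|_{M_t}^2 .$$
Dividing by $\theta$ and letting $\theta\to0$ yields
$$\|x-x_t^\star\|_{M_t}^2\le2\Delta_t(x)/\gamma .\tag{1}$$

### A.3 Proof of Lemma 2

*Case $p=1$.* Sample from the density proportional to $e^{-\theta\Delta_t}$ on $\mathcal X$, with $\theta=\varepsilon_0/4$ and Lebesgue measure on the affine hull. This is $\varepsilon_0$-DP by (P1).

Let $Z(\theta)$ be the normalizing constant. The map $x\mapsto(x+x_t^\star)/2$ sends $\mathcal X$ into itself and at least halves $\Delta_t$. So $Z(\theta)\ge2^{-d}Z(\theta/2)$, which means $\mathbb E\,e^{\theta\Delta_t/2}\le2^d$. By Markov's inequality, $\Delta_t\le8(d+\ell)/\varepsilon_0$ with probability at least $1-e^{-\ell}$.

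*Case $p=1/2$.* Put $K=\lceil\max\{T^2,\ell\}\rceil$, $\sigma=2\sqrt K/\varepsilon_0$, and $\eta=1/(\sigma\sqrt{12Kd})$. From a fixed point, run $K$ projected steps
$$z_{i+1}=\Pi_{\mathcal X}[z_i-\eta(g_i+\xi_i)].$$
Here $g_i$ is the sum of the records' subgradients at $z_i$, each of norm at most $1$, and $\xi_i\sim\mathcal N(0,\sigma^2I)$. Return the average $\bar z$ of $z_1,\dots,z_K$. By (P2), this is zCDP with parameter $2K/\sigma^2=\varepsilon_0^2/2$.

Telescoping $\|z_i-x_t^\star\|^2$ and using $\|g_i\|\le T$ gives
$$\Delta_t(\bar z)\le\frac1{2\eta K}+\eta T^2+\frac\eta K\sum_i\|\xi_i\|^2+\frac1K\sum_i\xi_i^\top(x_t^\star-z_i).$$
By the chi-squared tail bound, the first sum is at most $\sigma^2(2Kd+3\ell)\le5K\sigma^2d$, except with probability $e^{-\ell}$. The second sum has conditionally centered Gaussian increments of variance at most $\sigma^2$. It is therefore at most $\sigma\sqrt{2K\ell}$, except with probability $e^{-\ell}$. Since $T^2\le\sigma^2d$,
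$$\Delta_t(\bar z)\le2\sigma\sqrt{3d/K}+\sigma\sqrt{2\ell/K}\le8(\sqrt d+\ell)/\varepsilon_0 .\qquad\blacksquare$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Fix one interval $(\sigma,\tau]$, of length $n$, with its point $x$. Write $y=x_\tau^\star$ and $\Delta=\Delta_\tau(x)\ge2E$. Since $F_\sigma(x)-F_\sigma(y)\le E$,
$$\frac\Delta2\le\Delta-E\le\sum_{\sigma<s\le\tau}\big(f_s(x)-f_s(y)\big).\tag{2}$$
The right side is at most $n$. Thus $n\ge E$, and so $N\le T/E$.

Now suppose Assumption 3 holds. Define
$$A_t=(E/\gamma)I+M_t,\qquad \theta=\log\det A_\tau-\log\det A_\sigma .$$
Every eigenvalue $\lambda$ of $A_\tau^{-1/2}A_\sigma A_\tau^{-1/2}$ lies in $(0,1]$ and satisfies $1-\lambda\le-\log\lambda\le\theta$. Hence $A_\tau-A_\sigma\preceq\theta A_\tau$.

Each summand in (2) is at most $\|Y_s(x-y)\|$. By Cauchy–Schwarz, (1), and $\|x-y\|\le1$,
$$\frac{\Delta^2}4\le n\|x-y\|_{A_\tau-A_\sigma}^2\le n\theta\,\frac{E+2\Delta}\gamma\le\frac{5n\theta\Delta}{2\gamma}.$$
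Therefore $n\theta\ge\gamma\Delta/10\ge\gamma E/5$.

The intervals are disjoint and $\log\det A_t$ is nondecreasing. Thus $\sum_in_i\le T$ and $\sum_i\theta_i\le d\log(1+\gamma T/E)$. A second application of Cauchy–Schwarz gives
$$N\sqrt{\gamma E/5}\le\sum_i\sqrt{n_i\theta_i}\le\sqrt{dT\log(1+\gamma T/E)} .\qquad\blacksquare$$

### B.2 Proof of Theorem 1

*Privacy.* The output is determined by the models and end times of at most $T+1$ phases. Condition on everything released before phase $k$. The model of this phase comes from at most one call to Train with parameter $\varepsilon_k$. Given that model, each $\hat\Delta_t$ has sensitivity at most $3$, so the end time is $\varepsilon_k$-DP by (P1).

For $p=1$, the total privacy parameter is at most $2\sum_{k\le T+1}\varepsilon_k\le\varepsilon$. For $p=1/2$, the total zCDP parameter is at most $\sum_{k\le T+1}\varepsilon_k^2\le\varepsilon^2/(9\log(1/\delta))$. By (P2), this implies $(\varepsilon,\delta)$-DP.

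*The good event.* With probability at least $1-8Te^{-\ell}=1-\beta$, all calls to Train succeed and every Laplace variable is at most $\ell$ times its scale in absolute value. Since $1+18\ell/\varepsilon_k\le E_k$, the model of phase $k$ then has the following properties:

- its gap $\Delta_t$ is at most $E_k$ when the phase begins;
- its gap is at most $6E_k$ whenever it is released;
- its gap is at least $4E_k$ at the round when it is replaced.

*Counting phases.* Let $N$ be the number of retrainings, and note that $E_k=E_1k^p$. Suppose $N\ge1$. The error is at most $6E_{N+1}\le12E_N$. Each phase $k\in(N/2,N]$ starts with gap at most $E_N$ and ends with gap at least $4E_k\ge2E_N$. There are at least $N/2$ such phases. Applying Lemma 1 with $E=E_N\ge1$ and substituting $N=(E_N/E_1)^{1/p}$ gives
$$E_N^{1+1/p}\le2E_1^{1/p}T,\qquad E_N^{1+2/p}\le\frac{20\,E_1^{2/p}\,dT\log(1+T)}\gamma ,$$
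where only the second inequality needs Assumption 3. Since $E_1^{1/p}=\tilde O(d/\varepsilon^{1/p})$ and the error never exceeds $T$, both rates follow.

If $N=0$, the error is at most $\min\{6E_1,T\}\le6E_1^{1-s}T^s$ for every $s\in[0,1]$. Taking $s=p/(p+1)$ and $s=p/(p+2)$ gives the same bounds.

*Running time.* The deterministic projected subgradient method finds $\tilde x$ with $\Delta_t(\tilde x)\le1$ in $T^2$ steps. Set $\hat\Delta_t=F_t(x)-F_t(\tilde x)$. For $p=1/2$, Train also takes polynomial time. $\blacksquare$

## Appendix C. Proofs for Section 4

Both lower bounds place $m$ private records at the start of the stream. Public records then steer the minimizer through $N$ locations. Each location exposes a different block of the private data.

### C.1 Estimating Marginals

The following bound is standard. We include a proof to fix the constants.

**Lemma 3.** Suppose an $(\varepsilon,\delta)$-DP mechanism maps $\omega^1,\dots,\omega^m\in\{\pm1\}^Q$, with mean $\bar\omega$, to $\hat\omega\in[-1,1]^Q$. Assume that $\mathbb E\|\hat\omega-\bar\omega\|_1\le Q/6$ on every input and that $\delta\le1/(24m)$. Then $m\ge Q^p/(12\varepsilon)$.

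*Proof for $p=1$.* Take $m$ copies of a uniformly random $\omega$, so that $\mathbb E\,\hat\omega^\top\omega\ge5Q/6$. Let $\hat\omega_0$ be an independent output on a fixed input. Jensen's inequality and group privacy give
$$e^{5Q/6}\le\mathbb E\,e^{\hat\omega^\top\omega}\le e^{\varepsilon m}\,\mathbb E\,e^{\hat\omega_0^\top\omega}\le e^{\varepsilon m+Q/2}.$$
Hence $m\ge Q/(3\varepsilon)$.

*Proof for $p=1/2$.* Draw $\mu$ uniformly from $[-1,1]^Q$. Given $\mu$, draw independent signs $\omega^i_j$ with means $\mu_j$. Let $g_j(\mu_j)=\mathbb E[\hat\omega_j\mid\mu_j]$. Differentiating the likelihood of column $j$ gives
$$\mathbb E\Big[\hat\omega_j\sum_i(\omega_j^i-\mu_j)\,\Big|\,\mu_j\Big]=(1-\mu_j^2)\,g_j'(\mu_j).$$
By integration by parts, the right side has expectation $2\mathbb E[\mu_j\hat\omega_j]\ge2/3-2\mathbb E|\hat\omega_j-\bar\omega_j|$. Thus the variables $Z_i=\hat\omega^\top(\omega^i-\mu)$ satisfy $\sum_i\mathbb EZ_i\ge Q/3$.

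Define $Z_i'$ in the same way, but run the mechanism with $\omega^i$ replaced by a conditionally independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt Q$. Both $Z_i$ and $Z_i'$ are bounded by $2Q$ in absolute value. Applying privacy to their positive and negative parts gives
$$\mathbb EZ_i\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt Q}2+4Q\delta\le2\varepsilon\sqrt Q+\frac Q{6m}.$$
Summing over $i$ yields $Q/6\le2m\varepsilon\sqrt Q$. $\blacksquare$

### C.2 From Steering to a Lower Bound

Let $q=\lfloor d/2\rfloor$, let $N,W\ge1$ be integers, and let $a\in(0,1]$. An *$(N,W,a)$-tour* consists of:

- a sequence of losses on a compact convex set $\mathcal V\subseteq\mathcal B(1/4)\subset\mathbb R^q$;
- $N$ of its prefix sums, $G_1,\dots,G_N$, called checkpoints;
- $1$-Lipschitz affine functions $h_1,\dots,h_N$.

We require that, for every $k$ and $v\in\mathcal V$,
$$G_k(v)-\min_{\mathcal V}G_k\le W\quad\Longrightarrow\quad h_k(v)\ge h_j(v)+a\ \text{ for all }j\ne k.\tag{3}$$
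The length of a tour is its number of losses. For $N=1$, the empty sequence is a tour.

**Lemma 4.** Suppose an $(N,2m,a)$-tour has length at most $T-m$, and $m<(Nq)^p/(12\varepsilon)$. Consider the domain $\mathcal V\times\mathcal B(1/4)\subset\mathbb R^{2q}$. Achieving error $E$ on streams made of tour losses, zero losses, and $1$-Lipschitz $1$-strongly convex losses requires $E>a^2m/4608$.

*Proof.* The domain has diameter at most $1$. If $d$ is odd, fix the unused coordinate at zero. For $\omega=(\omega_1,\dots,\omega_N)\in(\{\pm1\}^q)^N$, define
$$f_\omega(v,y)=\frac14\max_k\Big\{h_k(v)-\frac a{\sqrt q}\,\omega_k^\top y\Big\}+\frac12\|(v,y)\|^2 .$$
This loss is $1$-strongly convex, with Lipschitz constant at most $\sqrt2/4+\sqrt2/4\le1$. Given $\omega^1,\dots,\omega^m$, form the stream $f_{\omega^1},\dots,f_{\omega^m}$, followed by the tour and then by zero losses.

Suppose $E\le a^2m/4608$, and consider a run with error at most $E$. Let $(v,y)$ be its output at checkpoint $k$. The sum of the private losses varies by at most $m$ over the domain. Hence $G_k(v)-\min G_k\le m+E\le2m$, and (3) applies.

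For any $y'\in\mathcal B(1/4)$, each term $a\,\omega_j^\top y'/\sqrt q$ has absolute value at most $a/4$. So at $(v,y')$ the maximum in every private loss is attained at index $k$. As a function of $y'$, the cumulative loss is therefore a constant plus
$$\frac m2\|y'-y^\star\|^2,\qquad y^\star=\frac{a\,\bar\omega_k}{4\sqrt q}\in\mathcal B(1/4).$$
It follows that $\|y-y^\star\|^2\le2E/m$. Let $\hat\omega_k$ be $4\sqrt q\,y/a$, clipped to $[-1,1]^q$. Then
$$\|\hat\omega_k-\bar\omega_k\|_1\le q\sqrt{32E/(a^2m)}\le q/12 .$$
The run fails with probability at most $1/24$, so $\mathbb E\|\hat\omega-\bar\omega\|_1\le Nq/6$. The map from the $\omega^i$ to $\hat\omega$ is $(\varepsilon,\delta)$-DP. This contradicts Lemma 3. $\blacksquare$

### C.3 A Least-Squares Tour

**Lemma 5.** If $8N\le e^{q/8}$, there is an $(N,W,1/20)$-tour of length $O(NW(1+\gamma N/q))$ whose losses satisfy Assumptions 2–3.

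*Proof.* Draw $2N$ independent uniform vectors from $\{\pm q^{-1/2}\}^q$. Call $u_k$ good if
$$u_j^\top u_k\le\tfrac12\ \text{ for all }j\ne k,\qquad\text{and}\qquad\sum_{j\ne k}(u_j^\top u_k)^2\le8N/q .$$
By Hoeffding's inequality, the first condition fails with probability at most $2Ne^{-q/8}\le1/4$. By Markov's inequality, the second fails with probability at most $1/4$. So some draw has $N$ good vectors, which we name $u_1,\dots,u_N$.

Let $\mathcal V=\mathcal B(1/4)$ and $\phi(z)=-z/2+\gamma z^2/2$. Up to a constant, $\phi$ is a squared loss, and it is $1$-Lipschitz on $[-1/4,1/4]$. Set
$$\eta=\frac1{100(1+8\gamma N/q)},\qquad n=\lceil1600W/\eta\rceil .$$
For $k=1,\dots,N$, append $n$ copies of $\phi(\eta u_k^\top v)$, place checkpoint $k$, and then append $n$ copies of $\phi(-\eta u_k^\top v)$. The length is $2Nn$, as claimed.

The linear terms of earlier blocks cancel. Hence
$$G_k(v)=-\frac{n\eta}2u_k^\top v+S_k(v),\qquad0\le S_k(v)\le\gamma n\eta^2\sum_j(u_j^\top v)^2 .$$
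By the choice of parameters, $S_k(u_k/4)\le n\eta/1600$ and $W\le n\eta/1600$.

Suppose $G_k(v)-\min G_k\le W$. Comparing $v$ with $u_k/4$ gives $1/4-u_k^\top v\le1/400$. Therefore $\|v-u_k/4\|^2\le1/8-u_k^\top v/2\le1/800$. With $h_k(v)=u_k^\top v$, we get $h_k(v)-h_j(v)\ge1/8-2/\sqrt{800}\ge1/20$ for all $j\ne k$. $\blacksquare$

### C.4 An Exp-Concave Tour

**Lemma 6.** Let $r=\lceil\sqrt{\log_2T}\rceil$ and $\Gamma=64(36r)^r$. If $2\le N\le T$ and $r^2\le q$, there is an $(N,W,1/(8r^2))$-tour of length at most $\Gamma NW$ whose losses are $1$-Lipschitz and $1$-exp-concave.

*Proof.* Let $w=2^{-r}/16$ and $\psi(s)=s+s^2$. We first work on a unit cube. Every loss will have the form $\psi\circ g$, where $g$ is a maximum of functions chosen from $0$, $wz_i$ and $w(1-z_i)$. Thus $g$ is convex and $w$-Lipschitz, with values in $[0,w]$.

On $[0,w]$ we have $0<\psi'\le2$ and $\psi''\ge(\psi')^2$. So $e^{-\psi}$ is concave and decreasing there, and $\psi\circ g$ is $1$-exp-concave.

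Call a stream on $[0,1]^s$ *sharp* if, for every corner $e$ of the cube, some prefix sum $G_e$ satisfies
$$G_e(v)\ge G_e(e)+4W\|v-e\|_1\quad\text{for all }v\in[0,1]^s.\tag{4}$$
For $s=0$, a stream of $4W/w$ zero losses is sharp.

**Claim.** A sharp stream on $[0,1]^s$ of length $n\ge4W/w$ yields a sharp stream on $[0,1]^{s+r}$ whose length is between $n$ and $9r2^rn$.

*Construction.* Call the old coordinates $v$ and the new ones $z_0,\dots,z_{r-1}$. List the vectors $c\in\{0,1\}^r$ in increasing order of $\sum_i2^ic_i$. For each $c$, append a copy of the old stream in which each inner function $g$ is replaced by
$$g^c(v,z)=\max\Big\{g(v),\ w\max_{i:\,c_i=0}z_i\Big\}.$$
An empty maximum is read as zero.

Before each copy, append *steering losses* $\psi(w(1-z_i))$ or $\psi(wz_i)$. Let $U_i$ and $V_i$ count the losses of these two types so far. We append the fewest that ensure
$$U_i-V_i=(2c_i-1)\,4n2^i\qquad\text{during copy }c .$$
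For coordinate $i$, this takes $4n2^i$ losses initially and $8n2^i$ at each of the $2^{r-i}-1$ flips of $c_i$. Hence $U_i+V_i\le8n2^r$ throughout, and the total length is at most $(1+8r)2^rn$.

*Verification.* Consider the prefix that ends inside copy $c$, at the old checkpoint for corner $e$. We compare its value at $(v,z)$ with its value at $(e,c)$, in three parts.

1. *The current copy.* We have $g^c(v,z)\ge g(v)$ and $g^c(e,c)=g(e)$. By (4), this part increases by at least $4W\|v-e\|_1$.

2. *Earlier copies.* Let $b$ precede $c$, and let $i$ be the highest bit at which they differ. Then $b_i=0$ and $c_i=1$, so $g^b(e,c)=w$ and $g^b(v,z)\ge wz_i$. Each loss in copy $b$ therefore decreases by at most $2w|z_i-c_i|$. At most $2^i$ copies have highest differing bit $i$. So this part decreases by at most $\sum_i2\cdot2^iwn|z_i-c_i|$.

3. *Steering losses.* Their total derivative in $z_i$ is
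$$w(V_i-U_i)+2w^2\big(V_iz_i-U_i(1-z_i)\big).$$
The second term has absolute value at most $16w^2n2^r=wn$. So this part increases by at least $\sum_i(4\cdot2^i-1)wn|z_i-c_i|$.

The total increase is at least $4W\|v-e\|_1+wn\|z-c\|_1$. Since $wn\ge4W$, the claim follows.

*Iteration.* Apply the claim $L=\lceil(\log_2N)/r\rceil\le r$ times. We obtain a sharp stream on $[0,1]^{rL}$, a cube with between $N$ and $2^rN$ corners. Its length is at most
$$64W2^r\cdot(9r)^r\cdot2^rN=\Gamma NW .$$

*Rescaling.* Now write $z$ for a point of the final cube, and set $v=z/(4r)\in\mathcal B(1/4)$, padded with zeros to lie in $\mathbb R^q$. The losses have Lipschitz constant at most $8rw\le1$ in $v$. Choose distinct corners $e_1,\dots,e_N$ and define
$$h_k(v)=-\|z-e_k\|_1/(4r^2).$$
On the cube, this function is affine and $1$-Lipschitz in $v$. By (4), a point with gap at most $W$ at checkpoint $k$ has $\|z-e_k\|_1\le1/4$. It then has $\|z-e_j\|_1\ge3/4$ for all $j\ne k$. This gives (3) with $a=1/(8r^2)$. $\blacksquare$

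### C.5 Proofs of Theorems 2 and 3

For an integer $1\le m\le T/2$, set $N=\lfloor(12\varepsilon m)^{1/p}/q\rfloor+1$. Then $m<(Nq)^p/(12\varepsilon)$. To apply Lemma 4, it remains to find an $(N,2m,a)$-tour of length at most $T/2$. If $N=1$, the empty tour works. Otherwise $N=O((\varepsilon m)^{1/p}/d)$, and so
$$Nm=O\Big(\frac{\varepsilon^{1/p}m^{1+1/p}}d\Big),\qquad\frac{\gamma N^2m}q=O\Big(\frac{\gamma\,\varepsilon^{2/p}m^{1+2/p}}{d^3}\Big).\tag{5}$$
Below, $c_0$ is a sufficiently small absolute constant.

*Theorem 2.* Take $m=\lfloor c_0R^{\rm lin}\rfloor$. Since $R^{\rm lin}\ge T^{1/5}$, we have $m\ge c_0R^{\rm lin}/2\ge1$ for large $T$. Both quantities in (5) are $O(c_0T)$. In particular $N\le T$, so $d\ge C\log T$ ensures $8N\le e^{q/8}$. Lemma 5 gives a tour of length at most $T/2$. All losses used in Lemma 4 satisfy Assumptions 2–3, and that lemma gives $E=\Omega(m)$.

*Theorem 3.* We have $\Gamma=\exp(O(\sqrt{\log T}\log\log T))$ and $R^{\rm cvx}\ge T^{1/3}$. So $m=\lfloor c_0R^{\rm cvx}/\Gamma\rfloor$ is at least $1$ for large $T$. By (5), $\Gamma Nm=O(c_0T)$. Lemma 6 then gives a tour of length at most $T/2$. The private losses in Lemma 4 are $1$-Lipschitz and $1$-strongly convex, hence $1$-exp-concave. That lemma gives $E=\Omega(m/r^4)$. $\blacksquare$

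## Appendix D. Proofs for Section 5

### D.1 Proof of Corollary 1

For part 1, run the core rule with parameter $E/2$ and apply Lemma 1.

For parts 2 and 3, take $W=\lceil E\rceil$. By (3), no point has gap at most $W$ at two different checkpoints of a tour. Within $T$ rounds, Lemma 5 provides $\lfloor c_0N^\star\rfloor$ checkpoints, and Lemma 6 provides $\lfloor T/(\Gamma W)\rfloor$. If either number is below $2$, the corresponding claim holds because every sequence contains at least one model. $\blacksquare$

### D.2 Proof of Theorem 4

Fix a matrix $Y_f$ as in Assumption 3 for each $f\in\mathcal F$. Let $J=\lceil\log_2T\rceil$, and let $\mathcal N\subset\mathcal X$ be a $1/T$-net with at most $(3T)^d$ points.

Whenever a dyadic interval $\mathcal I$ of rounds ends, we run $J+2$ mechanisms on its records. Each has privacy parameters $(\varepsilon,\delta)/(J+2)^2$ and failure probability $\beta/(2T(J+2))$. A record lies in at most $J+1$ dyadic intervals, so composition gives $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, no mechanism fails.

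*Step 1: a private metric.* The matrix $M_{\mathcal I}=\sum_{s\in\mathcal I}Y_s^\top Y_s$ has Frobenius sensitivity at most $\sqrt d$. Add symmetric Gaussian noise calibrated by (P2). Unless this step fails, the noise has operator norm at most some $\lambda=\tilde O(d/\varepsilon)$, with $\lambda\ge1$. Then add $(\lambda+1)I$ and raise any eigenvalue below $1$ to $1$. The result $\tilde M$ always satisfies $\tilde M\succeq I$. On success,
$$M_{\mathcal I}\preceq\tilde M\preceq M_{\mathcal I}+3\lambda I .$$

*Step 2: grouping by leverage.* Define $\tau(f)=\|Y_f\tilde M^{-1/2}\|_{\rm op}^2\le1$. Then
$$|f(x)-f(y)|\le\sqrt{\tau(f)}\,\|x-y\|_{\tilde M}.$$
For $0\le j<J$, group $j$ contains the losses with $2^{-j-1}<\tau(f)\le2^{-j}$. Group $J$ contains the rest. On success, $\sum_{s\in\mathcal I}\tau(f_s)\le\operatorname{tr}(\tilde M^{-1}M_{\mathcal I})\le d$. Together with $2^J\ge T$, this shows that group $j$ has at most $n_j=2^{j+1}d$ records.

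In every case, keep the first $n_j$ records of group $j$ and pad with zero losses to size $n_j$. Given $\tilde M$, neighboring streams produce multisets that differ in at most one element.

*Step 3: estimating differences.* Apply (P3) to group $j$ with the queries
$$f\mapsto2^{j/2}\,\frac{f(x)-f(y)}{\|x-y\|_{\tilde M}}\in[-1,1],\qquad x\ne y\in\mathcal N .$$
Here $\kappa=\tilde O(d\sqrt{\log|\mathcal F|}/\varepsilon)$. After undoing the scaling, the group's sum of $f(x)-f(y)$ is known to within $\sqrt{2\kappa d}\,\|x-y\|_{\tilde M}$.

At round $t$, add these estimates over all groups and over the dyadic decomposition of $(0,t]$. Call the result $\hat F_t(x,y)$, with $\hat F_t(x,x)=0$. Put $K=2\kappa d(J+1)^4$. Then
$$\big|\hat F_t(x,y)-F_t(x)+F_t(y)\big|\le\sqrt{K\big(\|x-y\|_{M_t}^2+3\lambda\big)}\le\frac\gamma8\big(\|x-y\|_{M_t}^2+3\lambda\big)+\frac{2K}\gamma .\tag{6}$$

*Step 4: selection.* Release $x_t\in\arg\min_{x\in\mathcal N}\max_{y\in\mathcal N}\hat F_t(x,y)$.

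Let $x^\circ\in\mathcal N$ be within $1/T$ of $x_t^\star$, so that $\Delta_t(x^\circ)\le1$. By (1), $\|x^\circ-y\|_{M_t}^2\le4(\Delta_t(y)+1)/\gamma$ for every $y$. For the pair $x^\circ,y$ in either order, the right side of (6) is therefore at most $\Delta_t(y)/2+\zeta$, where $\zeta=1+\lambda+2K/\gamma$. Consequently,
$$\tfrac12\Delta_t(x_t)-1-\zeta\le\hat F_t(x_t,x^\circ)\le\max_{y\in\mathcal N}\hat F_t(x^\circ,y)\le1+\zeta .$$
Hence $\Delta_t(x_t)\le4+4\zeta=\tilde O\big(d^2\sqrt{\log|\mathcal F|}/(\gamma\varepsilon)\big)$ for all $t$. $\blacksquare$
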